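# HOW MANY HISTORIES DOES A BANK NEED? NARROW DEFICITS AND INDEPENDENT CHANGES

Claude

*Autonomous unpublished manuscript*

## Abstract

A bank of stored subresults is chosen from past updates so that a future computation finishes within a work cap. For ordered associative computations with $M$ records, preparation deficit $d$ and execution slack $\Delta$, it is known that $O(M\log(2+d/M+\Delta)/\epsilon^2)$ histories suffice for regret $\epsilon$. Tightness was left open for narrow deficits and for independent changes with positive slack. We show that the bound is loose in both cases. Assume cost-free reuse, storage $M$ and cap $L=d+\Delta$ both at least three, and sufficiently many inputs. For arbitrary update laws, we determine the minimax regret up to absolute constants at every such budget. Storage saturates at $(d+1)2^\Delta$, and only the slack left after paying for tree depth costs histories. For independent changes, $O(M\log(2+L/M+\log(1+\Delta))/\epsilon^2)$ histories suffice. When $M\le L$, this is optimal for estimating the completion probabilities of all banks. In the same range it is optimal for choosing a bank apart from the iterated logarithm, whose necessity for that task remains open.

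## 1 Introduction

Spare computation can be stored as intermediate results, but an update may invalidate them before they are needed. Anonymous (2026) formalizes this as *banking expiring compute* and bounds the number of past updates needed to choose a good bank. Each record costs at most order $\log(2+d/M+\Delta)$ histories at constant accuracy, whatever the number of inputs. We ask: *how much of that price must a learner pay?*

The known lower bounds take a worst case over many budgets and require a deficit at least as large as the storage. Their slack term also comes from correlated bursts of changes. We show that the last two restrictions each hide a different rate.

A narrow deficit forces records to be nested, and reaching a nested record consumes slack. Accounting for this gives the exact order of the minimax regret at every budget with $M,L\ge3$ and sufficiently many inputs (Theorem 1).

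Independence has a separate effect. Beyond the contribution of $L/M$, slack costs at most order $\log\log\Delta$ histories per record, in place of $\log\Delta$ (Theorem 2). When $M\le L$, this iterated logarithm is unavoidable for evaluating all banks (Theorem 3). We do not determine whether it is needed for choosing one. Table 1 gives examples.

**Table 1:** Order of the number of histories needed to choose a bank at small constant regret, for large $M$ and sufficiently many inputs. The last two columns are tight except where a range is shown.

| Budgets | Previous upper bound | Arbitrary laws | Independent changes |
|---|---|---|---|
| $d=0,\ \Delta=\frac12\log_2M$ | $M\log\log M$ | $\sqrt M$ | $\sqrt M$ |
| $d=0,\ \Delta=\log_2M$ | $M\log\log M$ | $M$ | $M$ |
| $d=\Delta=M\log_2M$ | $M\log M$ | $M\log M$ | $M\log\log M$ |
| $d=\Delta=M$ | $M\log M$ | $M\log M$ | $M$ to $M\log\log M$ |

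## 2 Related Work

**Learning a preparation.** The model and the closest results are due to Anonymous (2026), within the framework of Gupta & Roughgarden (2017). That paper bounds VC dimension through the number of inputs that can individually change without a missed deadline. Its Theorem 4 gives matching worst-instance bounds in stated regimes with $d\ge M$, and its Section 4 poses the two questions studied here. We use its counting argument and adapt its candidate-selection and fallback constructions. Its lower bounds identify the optimal banks. Two of ours instead improve the learner's own output, which lets us handle every budget without finding the optimal tree.

**Learning under product laws.** Guo et al. (2021) analyze the product of the empirical marginals. For $m$ binary coordinates, their general bound is of order $m/\epsilon^2$. Holzman et al. (2026) study the same estimator through restrictions to axis-parallel lines, with bounds that also grow with the number of coordinates. We use this estimator and obtain a bound that is free of $m$ and can lie below the VC dimension.

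**Classical tools.** Our depth estimates use Kraft's inequality. The anti-concentration step is the antichain argument of Erdős (1945), as used in the Kolmogorov–Rogozin inequality. The iterated logarithm comes from maximizing noise over geometric scales, as in Darling & Erdős (1956).

## 3 Which resources cost histories?

**Execution and budgets.** A plan $\pi$ consists of an order-preserving full binary tree on $m$ inputs and at most $M\ge1$ stored nodes, called *records*. We identify a record with its input interval. Any two records are nested or disjoint, and every such *laminar* family extends to a tree.

A mask $J\subseteq[m]$ lists the changed inputs. A record is *valid* if it misses $J$. Execution *uses* the maximal valid records and pays one unit for each node outside them. If it uses $k$ records and executes the remaining $u$ inputs, its work is
$$C_\pi(J)=2u+k-1. \tag{1}$$
Any other disjoint family of valid records gives an upper bound through the same formula.

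The *baseline* is $a=C_\pi(\varnothing)$. Preparation costs $2m-1-a$, and a plan is *feasible* at deficit $d$ if $a\ge d$. Deleting records preserves feasibility. The plan *completes* $J$ if $C_\pi(J)\le L=d+\Delta$. Here $d,\Delta\ge0$ are integers and $L<2m-1$.

**Record weights.** Assign each node to the smallest record containing it, if any, and call that record its *owner*. Let $w_v\ge1$ count the nodes owned by record $v$, whose interval is $I_v$. Then (Anonymous, 2026, Eq. (3))
$$C_\pi(J)=a+\sum_v w_v\mathbf 1\{J\cap I_v\ne\varnothing\}. \tag{2}$$
The records inside a record $I$, including $I$, have total weight $2|I|-1$. Call input $j$ *timely* if $C_\pi(\{j\})\le L$. A completed mask consists of timely inputs and causes at most $L$ inputs to be executed.

**Two statistical tasks.** Write $F_P(\pi)=P(C_\pi(J)\le L)$ and $\mathrm{OPT}_P=\max_\pi F_P(\pi)$, with maxima over feasible plans. A possibly randomized procedure sees $s\ge1$ i.i.d. masks, or *histories*, from $P$. Define the minimax regret and evaluation error
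$$\mathcal R_s=\inf_{\hat\pi}\sup_P\mathbb E\,[\mathrm{OPT}_P-F_P(\hat\pi)],\qquad \mathcal E_s=\inf_{\hat F}\sup_P\mathbb E\max_\pi|\hat F(\pi)-F_P(\pi)|.$$
Maximizing $\hat F$ gives $\mathcal R_s\le2\mathcal E_s$. A superscript "ind" restricts $P$ to laws under which inputs change independently. Put $\varepsilon_s(x)=\min\{1,\sqrt{x/s}\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $\log$ has base two.

**Usable storage and remaining slack.** Set
$$M_*=\min\{M,(d+1)2^\Delta\},\qquad \Delta_*=\Delta-\log\max\Big\{1,\frac{M_*}{d+1}\Big\},$$
$$D=M_*\log(2+d/M_*+\Delta_*).$$
Our lower bounds assume
$$M\ge3,\qquad L\ge3,\qquad m\ge13M_*L. \tag{3}$$

**Theorem 1 (History complexity at each budget).** *At every instance, the completion indicators have VC dimension $O(D)$, and $\mathcal E_s\lesssim\varepsilon_s(D)$. At every instance satisfying* (3),
$$\mathcal R_s\asymp\mathcal E_s\asymp\varepsilon_s(D).$$

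For $d\ge M$ we have $M_*=M$ and $\Delta_*=\Delta$, so the earlier bound is tight at each such instance. The improvement at narrow deficits comes from the following lemma.

**Lemma 1 (Depth limits capacity).** *Every feasible plan has the same completion indicator as a feasible plan with at most $\min\{M,2M_*\}$ records. It has at most $d+3M_*\Delta_*+5M_*$ timely inputs.*

*Proof.* A plan with $a>L$ never completes, like the empty bank. Otherwise let $\rho_v$ be $L-a$ minus the total weight of the records strictly containing $v$. If $\rho_v\ge t\ge0$, then $v$ lies at depth at most $L-a-t$ below a maximal record. By (1) there are at most $a+1$ maximal records. Since $(a+1)2^{-a}$ is nonincreasing on the nonnegative integers,
$$\#\{v:\rho_v\ge t\}\le\min\{M,\,2(d+1)2^{\Delta-t}\}. \tag{4}$$
All strict ancestors of a used record are invalid. By (2), a completing execution therefore uses only records with $\rho_v\ge0$. Deleting the others proves the first claim.

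A record owning a timely input has $w_v\le\rho_v\le\Delta$. The number of owned timely inputs is thus at most the sum of (4) over $1\le t\le\Delta$. If $M_*\le d+1$, this sum is at most $2M_*\Delta=2M_*\Delta_*$. Otherwise it is at most $2M_*\sum_{t\ge1}\min\{1,2^{\Delta_*-t}\}\le2M_*(\Delta_*+2)$. At most $L\le d+\Delta_*+M_*$ inputs have no owner. ∎

**From capacity to learning.** We use two known facts.

* **(F1)** On subsets $J$ of a fixed ordered set of at most $G$ points, threshold functions of $\sum_{v\le k}c_v\mathbf 1\{J\cap I_v\ne\varnothing\}$, with arbitrary real $c_v$ and laminar intervals $I_v$, have VC dimension $O(k\log(2+G/k))$ (Anonymous, 2026, Appendix G.2).
* **(F2)** For a class of VC dimension $V$, the expected supremum of the absolute Rademacher sum over $k$ points is $O(\sqrt{Vk})$. By symmetrization, empirical frequencies have expected uniform error $O(\sqrt{V/s})$ (van der Vaart & Wellner, 1996, Sections 2.6 and 2.14).

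Some plan completes all masks in a shattered family, so their union consists of its timely inputs. Lemma 1 and (F1) give dimension $O(D)$, and (F2) gives the upper bound of Theorem 1.

**Why no tree avoids this cost.** The lower bound hides preferred inputs among interchangeable candidates. Given any reasonably good output, we move its records to the preferred inputs while preserving feasibility. The gain in completion bounds its regret from below. For the slack term, Kraft's inequality shows that many regions lie deep enough for the position of one record to matter. Appendix A gives the proofs.

## 4 Independence removes most of the cost of slack

Define
$$D_-=M_*\log(2+L/M_*),\qquad D_+=M_*\log\big(2+L/M_*+\log(1+\Delta)\big).$$
Let $\hat P$ be the product law with the empirical change frequencies.

**Theorem 2 (Independent changes).** *At every instance and for every product law $P$,*
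$$\mathbb E\max_\pi|F_{\hat P}(\pi)-F_P(\pi)|\lesssim\varepsilon_s(\min\{D,D_+\}).$$
*Under* (3), *$\varepsilon_s(D_-)\lesssim\mathcal R_s^{\rm ind}\lesssim\varepsilon_s(\min\{D,D_+\})$.*

The regret bounds match when $\Delta_*$ is bounded, and when $L/M_*\ge\log(1+\Delta)$.

**Influential inputs can be located.** The estimation error depends on how sensitive completion is to each change probability. Under independence, many possible changes of similar cost spread out the work distribution, so none of them has much influence. Roughly, an influential input must lie in a frequently invalidated record or in a long interval that seldom changes. The law determines a short list of places where such intervals can occur. Describing a record then amounts to choosing a place and one of $O(\log(2+\Delta))$ length scales. Appendix B makes this precise for all nested banks.

**Theorem 3 (The iterated logarithm is necessary for evaluation).** *Under* (3), *if $M\le L$, then $\mathcal E_s^{\rm ind}\asymp\varepsilon_s(D_+)$.*

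**Why length scales cost histories.** Halving a record's length while quadrupling its invalidation rate preserves its contribution to the variance of work. One record can thus probe many scales with comparable noise. Appendix C hides a perturbation at one scale in each of $\Theta(M)$ regions.

## 5 Discussion and limitations

Under (3), Theorem 1 leaves only constant factors to improve for arbitrary laws. Theorem 2 shows that independent changes cannot attain the earlier slack dependence in general.

One gap remains. For independent changes with $d=\Delta=M$, choosing a bank needs between order $M$ and order $M\log\log M$ histories. Theorem 3 shows that an improved upper bound cannot come from evaluating all plans uniformly.

We have not optimized constants. The results assume complete i.i.d. histories and free checking and restoration. They do not address planning time.

## A Lower bounds for choosing a bank

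Assume (3). A *stable* input never changes, and a *separator* always changes.

### A.1 Testing and padding

For $\theta\in[K]^g$, call the elements of $\Theta=\{(i,\theta_i):i\in[g]\}$ *preferred*.

**Lemma A.1 (Testing).** *Let $K\ge2$. Suppose that for each $\eta\in(0,1/2]$ there are laws with $\mathrm{KL}(P_\theta\|P_0)\le2\eta^2$. Suppose each decision determines a set $T\subseteq[g]\times[K]$ and a number $q\ge g/36$ with $|T|\le\frac34\sqrt K\,q$, such that its loss under every $\theta$ is at least*
$$c\,\eta\,(q-|T\cap\Theta|)/g.$$
*Then the minimax expected loss from $s$ histories is $\gtrsim c\,\varepsilon_s(g\log K)$.*

*Proof.* Draw $\theta$ uniformly. Its mutual information with the decision is at most $2s\eta^2$. For fixed $T$ and $t>0$,
$$\mathbb E_\theta\exp\big(t|T\cap\Theta|-(e^t-1)|T|/K\big)\le1.$$
The variational formula for relative entropy, with $e^t=\sqrt K$ and $e^t-1\le te^t$, gives
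$$\mathbb E|T\cap\Theta|\le\frac{4s\eta^2}{\ln K}+\frac{\mathbb E|T|}{\sqrt K}.$$
Take $\eta=\varepsilon_s(g\ln K)/40$. Then $\mathbb E(q-|T\cap\Theta|)\ge g/144-g/400$. ∎

A decision with constant loss under every $\theta$ meets the condition with $T=\varnothing$ and $q=g$.

**Raising the baseline.** Suppose the last $L+1$ inputs are stable and covered, and each record contains all or none of them. For $0\le x\le L$, trim the last $\lceil x/2\rceil$ inputs from every record. If $x$ is odd, store one trimmed input separately. By (1), this adds exactly $x$ to the baseline and to the work on every supported mask. It needs at most one extra record.

### A.2 Independent changes with a large cap

Suppose $L\ge12M$. Since $(d+1)2^\Delta\ge L+1$, we have $M_*=M$. If $\Delta\ge1$, put $g=M-1$. If $\Delta=0$, choose $g\in\{M-2,M-1\}$ with $g\equiv L\pmod2$. Put $K=\lfloor L/(6g)\rfloor\ge2$ and write
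$$L=6gK-3g+2j+z,\qquad j\ge0,\quad z\in\{0,1\}.$$
Then $z=0$ when $\Delta=0$.

Lay out $gK$ triples (candidate, stable input, separator), then $j$ separators, then a stable suffix of length $\ell\ge3$. Call the first two inputs of a triple a *pair*. Candidates change independently with probability $1/(2g)$, reduced to $(1-\eta)/(2g)$ if preferred. The $\chi^2$ bound on each coordinate gives divergence at most $\eta^2$ from the unperturbed law.

Storing the suffix and any $g$ pairs has baseline $L-z\ge d$ and is feasible. Conversely, completion requires skipping at least $2\ell-1+3g-z$ nodes. A completing execution uses at most $g+1$ records. For $\Delta=0$ this follows from parity in (1), because its work equals $L$.

A valid record outside the suffix skips three nodes if it is a pair, and one otherwise. With no suffix record, at most $3g+3$ nodes are skipped. With two or more, at most $2\ell-5+3g$ are skipped. Both amounts are too small. With exactly one, any departure from the full suffix and $g$ pairs loses at least two nodes, which is too many.

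So a completing execution uses the suffix and a set $T$ of $g$ pairs. This set does not depend on the mask. For $\Delta\ge1$ these records exhaust the storage, and for $\Delta=0$ they are the plan's maximal records, by (2).

Hence a plan either has value zero or completes exactly when no candidate in its set $T$ changes. The optimum is at least $1/2$. Replacing the nonpreferred members of $T$ one at a time gives regret at least $\eta|T\setminus\Theta|/(4g)$. Lemma A.1 with $q=g$ proves $\mathcal R_s^{\rm ind}\gtrsim\varepsilon_s(D_-)$.

### A.3 Independent changes at every budget

We show that $\mathcal R_s^{\rm ind}\gtrsim\varepsilon_s(M_*)$. This finishes the lower bound in Theorem 2, because $L<12M$ implies $L<12M_*$ and hence $D_-\lesssim M_*$.

Take $g=2M_*$ and $K=2$. Place $2g$ candidates with at least $2L+2$ stable inputs before, between and after them, as (3) allows. Candidates change independently. Their odds $o_j=p_j/(1-p_j)$ equal $1/(2g)$, raised to $o=(1+\eta)/(2g)$ if preferred. The divergence from the unperturbed law is at most $2\eta^2$, and $P_\theta(\varnothing)\ge e^{-2}$. If $S$ is the set of timely candidates of $\pi$, then
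$$F_{P_\theta}(\pi)=P_\theta(\varnothing)\sum_{J\subseteq S\text{ completed}}\ \prod_{j\in J}o_j. \tag{5}$$
Call the maximal intervals of $[m]\setminus S$ its *gaps*.

**Many candidates can be timely.** Put $g_0=\max\{1,\lfloor(M_*-2)/4\rfloor\}\ge M_*/9$ and choose any $g_0$ candidates. If $g_0=1$ or $\Delta=0$, store their $g_0+1$ gaps and raise the baseline from $3g_0$ to $L$.

Otherwise the candidates and gaps form $2g_0+1\le(d+1)2^{\Delta-1}$ pieces. Arrange these as the leaves of at most $d+1$ consecutive binary trees of depth at most $\Delta-1$. Store all nodes of these trees and raise the baseline to $d$. This uses at most $4g_0+2\le M$ records, and changing one chosen candidate adds at most $\Delta$ work.

Thus $\mathrm{OPT}\ge P_\theta(\varnothing)(1+x)$, where $x=g_0o\in[1/36,1]$. If $|S|<g_0/2$, then (5) is at most $P_\theta(\varnothing)e^{x/2}\le P_\theta(\varnothing)(1+2x/3)$. Such a plan has constant regret.

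**Moving a plan.** Suppose $|S|\ge g_0/2$. Apply Lemma 1. Inside each gap, keep only the maximal records contained in that gap. This does not change the work on subsets of $S$.

Partition $[m]$ into *atoms*: these gap records, and single inputs elsewhere. Every record is a union of consecutive atoms. Fix a gap and change the one or two members of $S$ bordering it. By (2), the work is at most $2L$. Every atom of the gap is now a used record or an executed input. By (1), the gap therefore has at most $2L+1$ atoms, so at least one of them is a record. Since each gap contains a record, $|S|<2M_*=g$.

Choose $S'\subseteq\Theta$ with $|S'|=|S|$. Its gaps also have length at least $2L+2$. We can therefore reproduce the sequence of atoms around $S'$ by changing only the lengths of record atoms. Store the corresponding unions of atoms. By (1), the new plan has the same baseline and the same work on corresponding masks. It also has the same number of records.

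No term of (5) decreases, and the singleton term of each $j\in S\setminus\Theta$ increases by $\eta/(2g)$. The regret is at least $e^{-2}\eta|S\setminus\Theta|/(2g)$. Lemma A.1 applies with $T=S$ and $q=|S|\ge g/36$.

### A.4 The remaining slack

Since $D\le D_-+M_*\log(2+\Delta_*)$, Theorem 1 only needs a lower bound for the second term. Put $k_0=1024$. We may assume $M\ge512$ and $\Delta_*\ge8k_0^2+8$, as otherwise that term is $O(D_-)$. Then $M_*=M$.

**Construction.** Let $r=\min\{\lfloor M/8\rfloor,\lceil(d+1)/3\rceil\}$. Among the two largest integers $h$ with $r2^h\le M/4$, choose the one making $L-h-3r$ even, and put $g=r2^h$. Then
$$0\le h\le\Delta-\Delta_*+2,\qquad M/16<g\le M/4.$$
Let $a_0\ge\max\{d,3r\}$ be the smallest integer with $4\mid L-h-a_0$. Write $a_0=3r+2j$ and $L=a_0+h+4K$. Since $a_0\le d+6$, we have $K\ge(\Delta_*-8)/4\ge2k_0^2$.

A *region* alternates $K+1$ inputs called *switches* with $K$ candidates. Lay out $r$ groups of $2^h$ regions, each group followed by a separator. Append $j$ more separators and a nonempty stable suffix.

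One uniformly random region is *active*. Its switches all change. Its candidates change independently with probability $p=1/64$, reduced to $p(1-\eta)$ if preferred. The other regions do not change. The divergence from the unperturbed law is at most $\eta^2$.

Store the suffix, all nodes of a perfect tree over the regions of each group, and one candidate per region. This uses at most $3g$ records and has baseline $a_0$. Its work is $a_0+h+4K=L$ when the active region's stored candidate is unchanged. Hence $\mathrm{OPT}\ge63/64$.

**An arbitrary plan.** Delete all records containing separators, since they are never valid. Every plan without such records has baseline at least $a_0\ge d$, so our modifications will remain feasible.

Let $T_i$ be the set of candidates of region $i$ stored as single inputs. Let $\mathcal U_i$ be the maximal records among those disjoint from region $i$. Let $E_i$ be the nonseparator inputs outside region $i$ that $\mathcal U_i$ does not cover.

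When $i$ is active, any record meeting it is invalid unless it is a single candidate. If $V_i$ members of $T_i$ are unchanged, (1) shows that the plan completes exactly when
$$V_i\ge t_i:=2|E_i|+|\mathcal U_i|-r-h+1.$$

Represent each region by its first switch. Let $h_i$ be the depth of representative $i$ in the binary tree that the plan induces on its group's representatives. Kraft's inequality shows that at most $2^{-k}g$ regions have $h_i\le h-k$.

Along the path to representative $i$, exactly $h_i$ side subtrees contain another representative of its group. Each contains a member of $\mathcal U_i$ or $E_i$ lying in that group. The other groups and the suffix supply at least $r$ more members. Therefore
$$t_i\ge|E_i|+h_i-h+1. \tag{6}$$

**Many regions depend on their candidates.** If $t_i>|T_i|$ for more than $g/32$ regions, the regret is at least $1/64$. Assume otherwise. Call $i$ *regular* if $t_i\le|T_i|\le k_0$ and $h_i\ge h-5$. At most $g/32+g/64+g/64=g/16$ regions are irregular. By (6), a regular region has $|E_i|\le k_0+4$.

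Call $i$ *useful* if $h_i\ge h$ and regions $i-1,i,i+1$ exist and are regular. The number $q$ of useful regions is at least $g/2-3g/16-2\ge g/4$. Each satisfies $1\le t_i\le|T_i|\le k_0$.

A useful region has a switch $y_i\notin E_{i-1}\cup E_{i+1}$. This switch lies in a record avoiding region $i-1$ and in a record avoiding region $i+1$. The smaller of the two is contained in region $i$. Consequently $y_i\notin E_k$ for every $k$.

**Improving the plan.** Let $\psi:[m]\to[m]$ collapse each useful region to its $y_i$ and fix all other inputs. Keep the single-candidate records. Replace every other record by its preimage under $\psi$, discarding empty sets and duplicates. The result is a laminar interval family with no more records.

For any region $k$, the nonempty preimages of members of $\mathcal U_k$ are disjoint records of the new plan that avoid region $k$. Outside that region, they leave uncovered only separators and inputs of $E_k$. None is a single candidate in a useful region. We may therefore move stored candidates within useful regions, and the plan still completes whenever $V_k\ge t_k$.

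In each useful region with $\theta_i\notin T_i$, move one stored candidate to $\theta_i$. Conditional on that region being active, completion increases by at least
$$\eta p\,\mathbb P\{\mathrm{Bin}(|T_i|-1,1-p)=t_i-1\}\ge\eta p^{k_0}.$$
Let $T$ consist of the original stored candidates in useful regions. Then $|T|\le k_0q\le\frac34\sqrt K\,q$, and the regret is at least $p^{k_0}\eta(q-|T\cap\Theta|)/g$. Lemma A.1 gives $\mathcal R_s\gtrsim\varepsilon_s(M\log\Delta_*)$ and completes Theorem 1. ∎

## B The upper bound for independent changes

By Lemma 1 we may assume $M\le2M_*$. Put $\Lambda=2+L/M+\log(1+\Delta)$. Let $p_i$ and $\hat p_i$ be the true and empirical change probabilities, and let $\lambda=\sum_ip_i$. Our target is error $O(\sqrt{M\log\Lambda/s})$, so we may assume $s\ge M\log\Lambda$.

### B.1 Reductions

**The estimator inherits VC bounds.** Independently permute the $s$ observations of each input. The shuffled sample has the original law. Conditional on the data, each shuffled history has law $\hat P$. By Jensen's inequality, the expected uniform error of $\hat P$ on any class is at most that of the empirical frequencies. This proves the bound $\varepsilon_s(D)$ for every $s$. Since $D\lesssim M\log(2+L)$, it also settles the case $L>M^2$.

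**Large total rate.** Completion requires $|J|\le L$. If $\lambda>2L+2$, Chebyshev's inequality bounds the probability of this event by $2/(L+1)$. Only histories in the event contribute to the Rademacher sum. So (F2) gives error $O(\sqrt{D/((L+1)s)})=O(\sqrt{M/s})$. We now assume
$$L\le M^2,\qquad\lambda\le2L+2.$$

**Frequently changing inputs.** The set $Z=\{i:p_i>1/2\}$ has size $O(L+1)$. Once the outcome outside $Z$ is fixed, completion belongs to the class (F1) on $Z$, of dimension $O(M\log(2+L/M))$. Replacing $\hat p$ by $p$ on $Z$ therefore costs at most the target error.

Next fix the outcome on $Z$. This amounts to deleting the records it hits, which gives another feasible plan, and treating $Z$ as stable. It thus suffices to consider $p_i\le1/2$ for all $i$.

### B.2 Influences

Use intensities $\mu_i=-\ln(1-p_i)\in[p_i,2p_i]$. Call $\mu(I)=\sum_{i\in I}\mu_i$ the *mass* of $I$, and write $\|f\|^2=\sum_i\mu_if(i)^2$. The total mass is at most $4L+4$. Cut $[m]$ into consecutive *full blocks* of mass in $[1,2)$, possibly followed by one block of smaller mass.

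For an intensity vector $\nu$, let $J$ be the support of independent Poisson counts with means $\nu_i$. The *influence* of input $i$ is
$$\phi(i)=-\frac{\partial F_\nu(\pi)}{\partial\nu_i}=\mathbb P_\nu\{C_\pi(J)\le L<C_\pi(J\cup\{i\})\}. \tag{7}$$
It depends only on which records contain $i$, so it has at most $2M+1$ constant pieces. The covariance of the completion indicator with count $i$ is $-\nu_i\phi(i)$. Bessel's inequality gives
$$\sum_i\nu_i\phi(i)^2\le1. \tag{8}$$

Call $(t,\nu)$ *admissible* if $0\le t<1$, $\nu\ge(1-t)\mu$, every block has $\nu$-mass at most $5$, and every full block has $\nu$-mass at least $1/4$. Let $\Phi$ contain the functions $\sqrt{1-t}\,\phi$ over all feasible plans and admissible pairs. This class is deterministic. Its members take values in $[0,1]$ and have norm at most one.

### B.3 A small family of envelopes

**Lemma B.1 (Envelopes).** *There is a family of $\Lambda^{O(M)}$ functions $\chi$, each with $\|\chi\|^2\lesssim\Lambda$, such that every $f\in\Phi$ is pointwise at most one of them.*

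*Proof.* Assume $a\le L$, since otherwise $f=0$. Call a record *busy* if it contains a full block, and *quiet* otherwise. A quiet record meets at most two blocks, so its $\nu$-mass is at most $10$. A busy record containing $i$ contains a full block equal or adjacent to the block of $i$.

Let $C^i$ be the work (2) with all busy records containing $i$ charged as invalid. Let $W_i$ be the total weight of the quiet records containing $i$. Split $\phi=\phi^{\rm b}+\phi^{\rm q}$, where $\phi^{\rm b}(i)=\mathbb P_\nu\{C_\pi(J)\le L<C^i\}$. Since $d\le C^i\le C_\pi(J\cup\{i\})\le C^i+W_i$,
$$\phi^{\rm q}(i)\le\mathbb P_\nu\big\{L-\min(W_i,\Delta+1)<C^i\le L\big\}. \tag{9}$$
Split $f=f^{\rm b}+f^{\rm q}$ correspondingly.

**The busy part.** For $x\ge0$, the set $\{f^{\rm b}>x\}$ is a union of busy records. Every block meeting it is equal or adjacent to a full block inside it. Replacing $f^{\rm b}$ by its maximum on each block thus multiplies the mass of each such set by at most six. The resulting function has squared norm at most six and is constant on at most $4M+1$ runs of blocks.

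Increase its value on each run until the run's contribution to the squared norm is a multiple of $1/M$. On a run of mass zero, use the value one. The squared norm is now at most $11$. There are $\Lambda^{O(M)}$ choices of runs among the $O(L+1)$ blocks, and $2^{O(M)}$ choices of contributions.

**Length scales.** For $w=1,2,4,\ldots\le\Delta+1$, let *band $w$* consist of the inputs with $w\le\min(W_i,\Delta+1)<2w$. There are $R\le\Lambda$ bands, and $f^{\rm q}$ vanishes outside them. Put $Y_w=\{i:W_i\ge w/4\}$ and $N=40(M+L+1)$.

Let $\delta_w$ be the largest number for which there are $N$ disjoint intervals, each with at least $w/4$ inputs and mass at least $\delta_w$. Set it to zero if $N$ intervals of that length do not fit. It depends only on $\mu$ and $w$, and $N\delta_w\le4L+4$. We claim that on band $w$,
$$f^{\rm q}\lesssim\big(1+\mu(Y_w)+N\delta_w\big)^{-1/2}. \tag{10}$$

**The term $\mu(Y_w)$.** For a maximal quiet record $Q$, put $\beta_Q=e^{-10}\nu(Y_w\cap Q)/10$. The events that $J$ misses $Q$ and that $J$ meets $Y_w\cap Q$ each have probability at least $\beta_Q$. We can therefore generate $J\cap Q$ so that, with probability $2\beta_Q$, a fair coin chooses between the empty set and a random set meeting $Y_w$. Do this independently for each $Q$. Condition on everything except the coin outcomes, and suppose $k$ coins are in use.

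Turning on one coin raises $C^i$ by at least $w/4$. The outcomes placing $C^i$ in a half-open window of that length thus form an antichain. By Sperner's theorem, their probability is $O((1+k)^{-1/2})$. Since $k$ is a sum of independent Bernoulli variables,
$$\mathbb E(1+k)^{-1}=\int_0^1\mathbb Ex^k\,dx\le\frac1{\mathbb Ek}\lesssim\frac1{\nu(Y_w)}.$$
Eight such windows cover the one in (9). As $\nu\ge(1-t)\mu$, we obtain $f^{\rm q}\lesssim\mu(Y_w)^{-1/2}$ on the band.

**The term $N\delta_w$.** Suppose $\delta_w>0$ and call the $N$ intervals defining it *cells*. At most $2M$ cells are split by a record boundary. Each other cell has a single owner or no owner. If at least $N/3$ of these have quiet owners, they lie in $Y_w$. Then $\mu(Y_w)\ge N\delta_w/3$, and (10) follows.

Otherwise, since at most $L$ cells have no owner, at least $N/4$ unsplit cells have busy owners. Assign each to a full block inside its owner that is equal or adjacent to the block of the cell's first input. A block receives at most $6/\delta_w+1\le7/\delta_w$ cells.

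Full blocks are hit independently, each with probability at least $1/5$. A hit forces the inputs of all assigned cells to be executed. The number $X$ of cells assigned to hit blocks satisfies
$$\mathbb EX\ge N/20\ge2L,\qquad\operatorname{Var}X\le(7/\delta_w)\,\mathbb EX.$$
Completion requires $X\le L$. Chebyshev's inequality gives $\phi\le F_\nu(\pi)\lesssim1/(N\delta_w)$. Together with $\phi\le1$, this proves (10).

**Locating a band.** Scan $[m]$ from the left, closing an interval as soon as it has at least $w/4$ inputs and mass greater than $\delta_w$. Fewer than $N$ intervals are closed. Place a *cut* immediately before the last input of each, and before input $m$. These at most $N$ cuts depend only on $\mu$ and $w$.

An interval with at least $w/4$ inputs either contains an input immediately after a cut, or lies in a stretch of mass at most $\delta_w$ ending at a cut. So it can be extended to touch a cut by adding mass at most $\delta_w$.

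Let $k_w$ count the records owning an input of band $w$. Inputs with the same owner have the same $W_i$, so $\sum_wk_w\le M$. For each such owner, descend through the quiet records containing it. Stop at the first record $I$ where the accumulated weight reaches $w/4$. Then $I\subseteq Y_w$. The records from $I$ down to the owner weigh more than $3w/4$, so $|I|\ge w/4$. Distinct stopping records are disjoint.

Let $\alpha_w$ be $1+\mu(Y_w)+N\delta_w$ rounded up to a power of two. Extend each stopping record to a cut. The masses of these at most $k_w$ intervals sum to at most $\alpha_w$.

Describe each interval by its cut and its masses on the two sides, rounded up to multiples of $\alpha_w/M$. The multipliers sum to at most $3M$. Let $H_w$ be the union of the largest intervals allowed by these descriptions. It contains band $w$ and has mass at most $3\alpha_w$. By (10),
$$f^{\rm q}\lesssim\max_w\alpha_w^{-1/2}\mathbf 1_{H_w},$$
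and the right side has squared norm at most $3R$.

**Counting.** A description consists of a multiset of at most $M$ (band, cut) labels, at most $2M$ multipliers with sum at most $3MR$, and the numbers $\alpha_w$. The number of descriptions is at most
$$\binom{RN+M}{M}\binom{3MR+2M}{2M}\big(O(\log(2+L))\big)^R=\Lambda^{O(M)}.$$
Here we used $RN/M\le40\Lambda^2$ and, for the last factor, $R\le1+\log(1+L)$ and $L\le M^2$. Adding the busy and quiet envelopes proves the lemma. ∎

### B.4 From envelopes to estimation

**Brackets.** Fix $\epsilon\in(0,1]$ and an envelope $\chi$, with $\|\chi\|\le A=O(\sqrt\Lambda)$. Partition $[m]$ into $O(M\Lambda/\epsilon^2)$ intervals, each either a singleton or of $\chi^2\mu$-mass at most $\epsilon^2/(4M)$.

For $f\in\Phi$ below $\chi$, mark the at most $2M$ intervals in which a new constant piece begins. On marked nonsingletons, bracket $f$ between $0$ and $\chi$. On each marked singleton and each maximal run of unmarked intervals, $f$ is constant. Round it down and up to multiples of $\epsilon/(2A)$ times the minimum of $\chi$ there. The resulting bracket has norm at most $\epsilon$. Counting envelopes, marks and rounded values gives
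$$\log N_{[\,]}(\epsilon,\Phi,\|\cdot\|)\lesssim M\log(\Lambda/\epsilon). \tag{11}$$

**The linear error.** We use Lemma 3.4.2 of van der Vaart & Wellner (1996). Consider functions bounded by two with $L^2$ norm less than $\delta$, and put $\mathcal J=\int_0^\delta\sqrt{1+\ln N_{[\,]}(\epsilon)}\,d\epsilon$. The expected supremum of their absolute centered sums over $k$ i.i.d. draws is $O(\sqrt k\,\mathcal J+\mathcal J^2/\delta^2)$.

Apply this to the functions $f(i)/(1-p_i)$, $f\in\Phi$. Let a draw equal $i$ with probability $sp_i/k$, and otherwise a dummy point where all functions vanish. Take $\delta=3\sqrt{s/k}$. By (11), the bound is $O(\sqrt{sM\log\Lambda}+M\log\Lambda)$.

As $k\to\infty$, Fatou's lemma gives the same bound for independent Poisson counts with means $sp_i$. The supremum is convex in the counts, and $\mathrm{Bin}(s,p_i)$ is below $\mathrm{Poi}(sp_i)$ in convex order. Hence, with $\xi_i=(\hat p_i-p_i)/(1-p_i)$,
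$$\mathbb E\sup_{f\in\Phi}\Big|\sum_if(i)\xi_i\Big|\lesssim\sqrt{M\log\Lambda/s}. \tag{12}$$

**Interpolation.** Let $\mathcal G$ be the event that every $\hat p_i\le3/4$ and that $|\sum_{i\in B}(\hat p_i-p_i)|\le1/4$ for every block $B$. A sum of independent Bernoulli variables with mean $y$ has fourth central moment at most $3y^2+y$. A union bound therefore gives
$$\mathbb P(\mathcal G^c)\lesssim\lambda/s^2\lesssim(M/s)^2\le\sqrt{M/s}.$$

On $\mathcal G$, put $\hat\mu_i=-\ln(1-\hat p_i)\in[\hat p_i,2\hat p_i]$ and $\nu_t=(1-t)\mu+t\hat\mu$. Each $(t,\nu_t)$ with $t<1$ is admissible. Also $\hat\mu_i-\mu_i=\xi_i+r_i$ with $|r_i|\le8(\hat p_i-p_i)^2$.

Integrate (7) along this segment. Since $\int_0^1(1-t)^{-1/2}dt=2$, the terms $\xi_i$ contribute at most twice the supremum in (12).

For the terms $r_i$, use $\nu_t\ge t(1-t)(p+\hat p)$, (8) and Cauchy–Schwarz. Uniformly in the plan, they contribute at most a constant times
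$$\Big(\sum_{i:p_i>0}\frac{(\hat p_i-p_i)^4}{p_i+\hat p_i}\Big)^{1/2}.$$
Each summand has expectation $O(p_i/s^2)$. For $sp_i\ge1$, use the fourth moment and the denominator $p_i$. For $sp_i<1$, bound the summand by $|\hat p_i-p_i|^3$. The expected contribution is thus $O(\sqrt\lambda/s)=O(M/s)$. This completes Theorem 2. ∎

## C The iterated logarithm

We prove the lower bound in Theorem 3. Since $M\le L$, we have $M_*=M$. Put $g=\lfloor M/8\rfloor$. If $\min\{g,\Delta\}<64^5$ or $\Delta>M^2$, then $D_+\lesssim D_-$ and Theorem 2 suffices.

Otherwise let $R\ge5$ be the largest integer with $64^R\le\min\{g,\Delta\}$. Then $R\asymp\log\Delta$, so $D_+\lesssim D_-+g\log R$. It remains to prove a lower bound of order $\varepsilon_s(g\log R)$.

**Laws.** Put $\sigma=4^R$. Each of $g$ regions consists of $\sigma$ stable inputs, inputs $x_1,\ldots,x_R$, and one more stable input. A stable suffix of length at least $L+1$ follows.

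Under $\mu^0$, input $x_j$ has intensity $4^j/g$. For $\theta\in[R]^g$, obtain $\mu^\theta$ by adding $\eta2^{\theta_i}/g$ to the intensity of $x_{\theta_i}$ in region $i$. The divergence between the Poisson count vectors is at most $\eta^2$, so the same holds for the masks.

**Plans.** Fix $\vartheta\in[R]^g$. In region $i$, with $j=\vartheta_i$, store the $\sigma2^{-j}$ inputs ending at $x_j$ as a *middle* record. Also store the parts of the region before and after it, and store the suffix. The baseline is $3g$.

The middle record has weight $2\sigma2^{-j}-1$, and the record after it has weight below $2R$. At any $\nu$ on the segment from $\mu^0$ to $\mu^\theta$, their masses are at most $2\cdot4^j/g$ and $2\sigma/g$. The work $X$ above the baseline is a sum of independent terms, so
$$\mathbb E_\nu X\le8\cdot8^R,\qquad\operatorname{Var}_\nu X\le16\sigma^2,\qquad|\mathbb E_\nu X-\mathbb E_{\mu^0}X|\le\sigma.$$

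Let $\tau_0=\lfloor\mathbb E_{\mu^0}X\rfloor$, and define
$$H_\vartheta(\nu)=\frac1{200\sigma}\sum_{\tau=\tau_0-100\sigma}^{\tau_0+100\sigma-1}\mathbb P_\nu(X>\tau).$$
Terms with $\tau<0$ equal one. Every other threshold is at most $64^R/2\le\Delta/2$, so $L-\tau\ge\max\{d,3g\}$. Raising the baseline to $L-\tau$ gives a feasible plan with at most $3g+2\le M$ records and completion probability $\mathbb P_\nu(X\le\tau)$.

An evaluator therefore estimates every $G_\theta(\vartheta)=H_\vartheta(\mu^\theta)-H_\vartheta(\mu^0)$ within its uniform error. Maximizing these estimates chooses $\vartheta$ with loss at most twice that error.

**The gain from matching a scale.** Consider an input in a record of weight $w\le\sigma$. By (7), the derivative of $H_\vartheta$ in its intensity is at most $w/(200\sigma)$. With probability at least $0.9$, the record is valid and $|X-\tau_0|\le99\sigma$. All $w$ thresholds crossed by invalidating it then lie in the window. So the derivative is at least $0.9w/(200\sigma)$.

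If $\vartheta_i=\theta_i$, the record's weight times the added intensity lies between $1.95\sigma\eta/g$ and $2\sigma\eta/g$. If $\vartheta_i>\theta_i$, this product is at most $\sigma\eta/g$. If $\vartheta_i<\theta_i$, it is at most $2R2^R\eta/g\le\sigma\eta/g$.

Put $T=\{(i,\vartheta_i):i\in[g]\}$. Integrating along the segment gives
$$G_\theta(\theta)-G_\theta(\vartheta)\ge\frac{\eta}{200g}\Big(\frac74g-g-|T\cap\Theta|\Big).$$
Lemma A.1 applies with $K=R$ and $q=3g/4$. It yields $\mathcal E_s^{\rm ind}\gtrsim\varepsilon_s(g\log R)$ and proves Theorem 3. ∎
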